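# A Dichotomy for Read-Restricted Dualization: Failing Subqueries over a Fixed Database

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite database Γ. Consider a conjunctive query with any number of mandatory atoms and with $n$ optional groups of at most $k$ atoms each. Whether the query fails is a monotone function of the groups retained. Its reduced DNF and CNF list the minimal failing and the maximal succeeding subqueries. We classify the problem of producing both lists, for every Γ. If the core of Γ has a parallelogram polymorphism (equivalently, few subpowers), the problem is solvable in incremental polynomial time for every fixed $k$. Otherwise, for some $k$ depending on Γ, it is at least as hard as unrestricted monotone dualization, and so has no output polynomial algorithm under the Exponential Time Hypothesis. The algorithm is deterministic and sees the function only through membership queries. Read-$k$ CNF is the special case given by one two-element database. Other cases include read-$k$ monotone span programs over a fixed finite field.

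**Keywords:** dualization, read restrictions, membership queries, minimal failing subqueries, few subpowers, incremental algorithms

## 1. Introduction

A monotone Boolean function has a unique reduced DNF and a unique reduced CNF. We study two problems that ask for both.

*Identification:* Given a membership oracle for a monotone function $f$, list its minterms and maxterms.

*Read-$k$ subquery enumeration over Γ:* Given a conjunctive query consisting of mandatory atoms $Q_0$ and optional groups $Q_1,\dots,Q_n$ of at most $k$ atoms each, list the minimal sets of groups with which the query fails in the fixed finite database Γ, and the maximal sets with which it succeeds.

Identification is polynomially equivalent to dualization, the conversion of one normal form into the other (Bioch & Ibaraki, 1995). Fredman and Khachiyan (1996) solved these problems in quasi-polynomial time, and Elbassioni, Gajjala, and Ray (2026) improved the exponent. Kobayashi, Kurita, and Wasa (2026) showed that, under the Exponential Time Hypothesis (ETH), no output polynomial algorithm exists. What remains is to understand which restrictions permit one.

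Domingo, Mishra, and Pitt (1999) showed that bounding the number of reads of each variable in the CNF is such a restriction, and they discussed failing subqueries as an application. Other polynomial cases include bounded clause size (Eiter & Gottlob, 1995), bounded degeneracy (Eiter, Gottlob, & Makino, 2003), and bounded VC-dimension (Mary, 2024). The last contains both read-$k$ CNF and bounded clause size. Two further cases are not covered by it: read-once formulas (Angluin, Hellerstein, & Karpinski, 1993) and matroid ports (Khachiyan et al., 2005). Their algorithms depend on each variable being read exactly once.

We ask in which models of computation a bound on reads makes dualization easy. Each database Γ is such a model, with one read of a variable being one atom that the variable switches on. We obtain a complete answer for these models, assuming ETH (Theorem 13).

- If the core of Γ has a parallelogram polymorphism, then read-$k$ subquery enumeration takes incremental polynomial time for every fixed $k$.
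- If it has none, then for some $k$ every monotone DNF translates efficiently into an equivalent read-$k$ query over Γ.

The first statement comes from an identification theorem (Theorem 4), whose algorithm is never shown the query or the database. Its time is polynomial in the two lists together. The degree of the polynomial depends on Γ and $k$, and is very large because the proof uses Ramsey's theorem. The second statement uses the mandatory atoms, and we do not classify queries without them.

### 1.1. Motivation

***Database applications.*** When a query returns nothing, its minimal failing subqueries explain why, and its maximal succeeding subqueries give the possible repairs (Godfrey, 1997). Mandatory atoms model the joins that a user is unwilling to drop.

***Reasoning about inconsistency.*** The same two lists appear as the minimal unsatisfiable and maximal satisfiable subsets of a constraint system, and practical enumerators produce them together (Liffiton et al., 2016). With a hard background theory, our dichotomy puts 2-CNF and linear equations over a finite field on the easy side. It puts Horn clauses of width three on the hard side, although their satisfiability problem is easy.

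***Computational learning theory.*** Few subpowers is also the boundary for learning the *solution set* of a conjunctive query, under cryptographic assumptions (Idziak et al., 2010; Chen & Valeriote, 2019). Those learners receive solutions as examples. Ours learns only whether each subquery it asks about has a solution.

### 1.2. Overview

Section 2 gives definitions. Section 3 presents a polynomial-time search for a missing minterm or maxterm, and shows that it can fail only if $f$ or its dual contains a certain obstruction. Section 4 shows that a parallelogram operation excludes these obstructions. Section 5 proves the dichotomy.

## 2. Preliminaries

### 2.1. Functions and queries

***Monotone functions.*** We identify an assignment with the set $X\subseteq[n]$ of its ones, and a term or clause with its set of variables. Thus $f(X)=1$ iff $X$ contains a minterm, iff $X$ meets every maxterm. The dual of $f$ is $f^d(X)=1-f([n]\setminus X)$. Dualizing exchanges minterms and maxterms.

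***Queries.*** A *database* Γ is a finite set with finitely many relations on it. An *atom* applies one of these relations to a tuple of unknowns. A set of atoms *succeeds* if some assignment to the unknowns satisfies all of them, and *fails* otherwise. A *read-$k$ query* is a list $Q=(Q_0;Q_1,\dots,Q_n)$ of sets of atoms with $|Q_i|\le k$ for $i\ge1$. It computes the monotone function
$$f_Q(X)=1\iff Q_0\cup\bigcup_{i\in X}Q_i\ \text{ fails}.$$
The *core* of Γ is a smallest induced substructure to which Γ maps homomorphically. The same sets of atoms succeed in Γ and in its core. Every endomorphism of a core is an automorphism.

### 2.2. Parallelogram operations

Operations act on tuples componentwise. A *polymorphism* of Γ is an operation under which every relation of Γ is closed.

*Definition 1.* Let $m\ge2$. An *$m$-parallelogram operation* is an operation $P$ of arity $m+3$ satisfying
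$$\begin{aligned}
P(x,x,y;\ z,y,\dots,y)&=y, &&(\mathrm P_1)\\
P(y,x,x;\ y,\dots,y,z,y,\dots,y)&=y, &&(\mathrm P_i),\quad 2\le i\le m,
\end{aligned}$$
where in $(\mathrm P_i)$ the variable $z$ is in place $i$ after the semicolon.

Such an operation is idempotent, that is, $P(y,\dots,y)=y$. A Mal'tsev operation, such as $x-y+z$, is an example that uses only the first three places. A near-unanimity operation, such as majority, is an example that uses only the last $m$. A database has a parallelogram polymorphism iff it has an edge polymorphism, iff it has few subpowers (Berman et al., 2010; Kearnes & Szendrei, 2012, Theorem 3.5).

*Definition 2.* A *$(q,m)$-representation* of $f$ consists of a set Ω of size at most $q$, an $m$-parallelogram operation $P$ on Ω, and sets $R\subseteq\Omega^n$ and $G_1,\dots,G_n\subseteq\Omega$, all closed under $P$. A tuple τ *satisfies* $i$ if $\tau(i)\in G_i$. We require that $f(X)=0$ iff some tuple of $R$ satisfies every $i\in X$.

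### 2.3. Complexity issues

An enumeration algorithm runs in *output polynomial time* if its total time is polynomial in the sizes of its input and output. It runs in *incremental polynomial time* if the time to the next output, or to halting, is polynomial in the input size and the number of outputs so far. For identification the input size is $n$.

Let $D$ be a set of minterms and $C$ a set of maxterms of $f$. Call $X$ *open* if it contains no term of $D$ and meets every clause of $C$. The following is standard (Bioch & Ibaraki, 1995).

*Observation 1.* Suppose a polynomial-time procedure finds an open set whenever one exists, for all such $D$ and $C$. Then $f$ can be identified in incremental polynomial time.

Indeed, query an open set $X$. If $f(X)=1$, shrink $X$ to a minterm. Otherwise enlarge it to the complement of a maxterm. This takes $n$ further queries, and the result is new. If no set is open, every true set contains a term of $D$ and every false set avoids a clause of $C$, so both lists are complete.

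## 3. The search for an open set

In this section $f$ is any monotone function. Fix an integer $r\ge1$ and a real $0<\varepsilon<1$.

*Definition 3.* Let $X\subseteq[n]$, and let $V\subseteq X$ and $W\subseteq[n]\setminus X$ be nonempty. For $A\subseteq V$ and $B\subseteq W$ write
$$[A\mid B]=f\big((X\setminus A)\cup B\big).$$
These sets, with a probability distribution ν on $V$, form an *$(r,\varepsilon)$-obstruction* for $f$ if the following hold.

- **(O1)** $[v\mid\emptyset]=0$ for all $v\in V$, and $[\emptyset\mid u]=1$ for all $u\in W$.
- **(O2)** Each pair with $B\ne\emptyset$ and $[A\mid B]=1$ is assigned a set $A^*\supseteq A$ with $[A^*\mid B]=1$ and $\nu(A^*)\ge1-\varepsilon$.
- **(O3)** Each pair with $A\ne\emptyset$ and $[A\mid B]=0$ is assigned a set $B^*\supseteq B$ with $[A\mid B^*]=0$. Any $r$ or fewer of these sets $B^*$ have a common element.

### 3.1. A weighted search

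The search combines the frequency argument of Fredman and Khachiyan (1996) with multiplicative reweighting in the style of Littlestone (1988). Let $N=|D|+|C|+2$. Fix a positive rational $\gamma\le e^{-2/\varepsilon}$ and an integer
$$\eta\ \ge\ 6+4/\varepsilon+(4/\gamma)\ln(2/\gamma).$$

A *prefix* $y$ assigns the variables $1,\dots,j$ for some $j$. The remaining variables are *later*. A term *survives* $y$ if $y$ sets none of its variables to 0. A clause survives if $y$ sets none of its variables to 1.

Each prefix carries a number $\pi(y)$, and positive integer weights on the surviving members of $D$ and $C$. All of these are 1 for the empty prefix.

Suppose $y$ has a next variable $i$, and that some term and some clause survive. Let $a$ be the fraction of the term weight carried by terms containing $i$. Define $b$ likewise for clauses, and put $\mu=\min(a,b)$. The prefix has two children.

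- The *default* child sets $i$ to 0 if $a\le b$, and to 1 otherwise. It multiplies π by $1-\mu/2$.
- The *deviating* child gives $i$ the other value. It multiplies π by $\mu/2$.

Weights are inherited, with one exception. Call a deviation *rare* if $0<\mu<\gamma$. A rare deviation to 1 multiplies the weight of every surviving term containing $i$ by $\lceil1/\mu\rceil$. A rare deviation to 0 does the same for clauses. Either change at most doubles the total weight on that side.

The algorithm calls the following procedure on the empty prefix.

**search**$(y)$

1. For every choice of at most $r$ clauses of $C$, possibly none, extend $y$ by setting their later variables to 0 and all other later variables to 1. If the result is open, output it and halt.
2. Do the same for at most $r$ terms of $D$, with 0 and 1 exchanged.
3. If $y$ has children and $\pi(y)\ge N^{-\eta}$, call search on both children.

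The values of π on prefixes of one length sum to at most 1. Hence at most $1+2nN^\eta$ prefixes are visited. Weights are at most $N2^n$, so the running time is polynomial for fixed $r$ and ε.

### 3.2. When the search fails

Assume that an open set exists but none is found. Call a prefix *live* if it extends to an open set. The *guided path* starts at the empty prefix. It takes the default child if that child is live, and the deviating child otherwise. All of its prefixes are live.

Call a prefix on this path *diffuse* if either

- some distribution on its deviations to 1 gives every surviving term mass at most ε, or
- some distribution on its deviations to 0 gives every surviving clause mass at most ε.

**Lemma 2.** *The search visits a diffuse prefix on the guided path.*

**Proof:** Let $y$ be a visited prefix on the path that is not diffuse. Since the path is finite, it suffices to show that the search continues from $y$.

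If $y$ were a full assignment, or if no term survived, its extension by ones would be open and would have been found. Dually, some clause survives. So $y$ has children, and it remains to bound $\pi(y)$. No deviation in $y$ had $\mu=0$, since a point mass there would make $y$ diffuse.

Let $V_0$ be the set of rare deviations to 1. For $v\in V_0$ put $\omega(v)=\ln\lceil1/\mu_v\rceil\ge2/\varepsilon$, and extend ω additively to sets. A surviving term $s$ has weight $e^{\omega(s\cap V_0)}$, which is at most $N2^{|V_0|}$. Since $y$ is not diffuse, some surviving term has $\omega(s\cap V_0)\ge\varepsilon\,\omega(V_0)$. Therefore
$$\varepsilon\,\omega(V_0)\le\ln N+|V_0|\le\ln N+\varepsilon\,\omega(V_0)/2 .$$
So $\omega(V_0)\le(2/\varepsilon)\ln N$ and $|V_0|\le\ln N$. These deviations contribute a factor of at least $N^{-2/\varepsilon-1}$ to $\pi(y)$. The same bounds hold for rare deviations to 0.

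Now consider the product of the total term weight and the total clause weight. It is at most $N^2$ initially and at least 1 at $y$. A default step multiplies it by $1-\mu$. A deviation that is not rare multiplies it by at most $1-\gamma$. The rare deviations together multiply it by at most $2^{2\ln N}\le N^2$. If $t$ deviations are not rare, then
$$(1-\gamma)^t\prod_{\text{defaults}}(1-\mu)\ \ge\ N^{-4}.$$
Thus the defaults contribute at least $N^{-4}$ to $\pi(y)$, and $t\le(4/\gamma)\ln N$. The $t$ deviations contribute at least $(\gamma/2)^t$. Multiplying all contributions gives $\pi(y)\ge N^{-\eta}$. □

**Theorem 3.** *If neither $f$ nor $f^d$ has an $(r,\varepsilon)$-obstruction, the search finds an open set whenever one exists.*

**Proof:** Suppose it does not, and take $y$ from Lemma 2. Assume that its distribution ν is on the set $V$ of deviations to 1. In the other case the same argument, with 0 and 1 exchanged, gives an obstruction for $f^d$.

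Let $X$ be a maximal open set extending $y$. Let $W$ be the set of later variables outside $X$. It is nonempty, since otherwise step 1 would have found $X$.

For $(A,B)\ne(\emptyset,\emptyset)$, the set $Y=(X\setminus A)\cup B$ is not open. If $A=\emptyset$, this follows from maximality. Otherwise $Y$ follows the guided path up to the first variable of $A$, and there takes a default child that is not live.

In particular, $X\setminus\{v\}$ avoids a clause of $C$ and $X\cup\{u\}$ contains a term of $D$. This gives (O1).

If $B\neq\emptyset$ and $[A\mid B]=1$, then $Y$ contains a term $s\in D$. This term survives $y$, so $A^*=V\setminus s$ satisfies (O2).

If $A\neq\emptyset$ and $[A\mid B]=0$, then $Y$ avoids a clause $c\in C$. Put $B^*=W\setminus c$. All later variables of $c$ lie in $W$. Suppose at most $r$ of the sets $B^*$ had no common element. The later variables of their clauses would then be exactly $W$, and step 1 would have found $X$. This gives (O3). □

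## 4. The identification problem

**Theorem 4.** *For every $q$ and $m$ there is a deterministic algorithm that identifies, from membership queries and in incremental polynomial time, every function having a $(q,m)$-representation.*

By Observation 1 and Theorem 3, we need only exclude obstructions for suitable constants $r$ and ε. The hypothesis on $f$ is not symmetric under duality, so $f$ and $f^d$ need separate arguments.

### 4.1. Two selection lemmas

The first lemma extracts a configuration of constant size from an obstruction. Given elements $v_k$ and $u_S$, write $v(T)=\{v_k:k\in T\}$ and $u(\mathcal S)=\{u_S:S\in\mathcal S\}$.

**Lemma 5.** *For every $M$ there are $r$ and ε such that every $(r,\varepsilon)$-obstruction contains distinct $v_1,\dots,v_M\in V$ and distinct $u_S\in W$, $S\subseteq[M]$, with the following properties.*

- **(S1)** *Let $\mathcal S\ne\emptyset$ and $T\subseteq\bigcup\mathcal S$. If $[v(T)\mid u(\mathcal S)]=1$, the value remains 1 when all $v_k$ with $k\notin\bigcup\mathcal S$ are added on the left.*
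- **(S2)** *Let $T\ne\emptyset$. If $[v(T)\mid u(\mathcal S)]=0$, the value remains 0 when we add on the right all $u_S$ such that $S$ contains $T$ and strictly contains every member of $\mathcal S$.*
- **(S3)** $[v([M]\setminus S)\mid u_S]=1$ *for every $S$.*
- **(S4)** $[v_k\mid\{u_S:k\in S\}]=0$ *for every $k$.*

**Proof:** Put $r=2^{M+2^M}$ and $\varepsilon=1/(Mr+M^2+1)$. For $Y\subseteq V$ with $|Y|\le M$, define $\hat u(Y)\in W$ by induction on $|Y|$. Consider the pairs of value 0 with
$$\emptyset\ne A\subseteq Y,\qquad B\subseteq\{\hat u(Y'):Y'\subsetneq Y\}.$$
There are at most $r$ of them. By (O3) we can choose $\hat u(Y)$ in all of their sets $B^*$.

Draw $v_1,\dots,v_M$ independently from ν, and put $u_S=\hat u(v(S))$. If the $v_k$ are distinct, (S2) holds by construction.

For each $v\in V$, conditions (O1) and (O3) give a $u$ with $[v\mid u]=0$. Then $v$ lies outside the set $A^*$ of the pair $(\emptyset,\{u\})$, so $\nu(v)\le\varepsilon$. Hence a repetition among the $v_k$ has probability at most $M^2\varepsilon$.

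In (S1), the set $A^*$ of the pair $(v(T),u(\mathcal S))$ is determined by the $v_k$ with $k\in\bigcup\mathcal S$. Any other $v_k$ falls outside it with probability at most ε. So (S1) fails with probability at most $Mr\varepsilon$, and some draw has distinct $v_k$ and satisfies (S1) and (S2).

By (O1), property (S3) is the case $T=\emptyset$ of (S1), and (S4) is the case $\mathcal S=\emptyset$ of (S2). If $k\in S\setminus S'$, then $[v_k\mid u_S]=0$ and $[v_k\mid u_{S'}]=1$. So the $u_S$ are distinct. □

The second lemma follows from Ramsey's theorem and is proved in the appendix.

**Lemma 6.** *For all $h$ and κ there is an $M$ with the following property. Color with κ colors the pairs $(S,K)$ of subsets of $[M]$ with $|K|\le h$. Then there are a set $I\subseteq[M]$ of size $h$, and sets $S(Z)\subseteq[M]$ for $Z\subseteq I$, such that:*

1. *$S(Z)\cap I=Z$, and $Z'\subsetneq Z$ implies $S(Z')\subsetneq S(Z)$.*
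2. *For $K\subseteq I$, the color of $(S(Z),K)$ depends only on the binary word recording which elements of $K$, in increasing order, lie in $Z$.*

### 4.2. Consequences of the parallelogram identities

Fix a $(q,m)$-representation of $f$, and sets $X,V,W$ as in Definition 3. Discard from $R$ the tuples that do not satisfy all of $X\setminus V$. The remainder is still closed under $P$. Now $[A\mid B]=0$ iff some tuple of $R$ satisfies $(V\setminus A)\cup B$. We call such a tuple a *witness*.

Put $L=(m+3)^m$. Let $P^*$ be the $L$-ary operation computed by a complete tree of depth $m$ with $P$ at every internal node.

The next lemma transfers the difference between two tuples to a third. Its induction follows the "fork" arguments of Bulatov and Dalmau (2006) and Berman et al. (2010). A coordinate in the lemma may be a list of the original coordinates.

**Lemma 7.** *There is a ternary composition Φ of $P$, with $\Phi(y,x,x)=y$, for which the following holds. Let $U$ be a set of tuples closed under $P$, with designated coordinates $0,1,\dots,L$. Call $(\xi,\xi')\in U^2$ a $j$-pair if $\xi(0)=\beta$, $\xi'(0)=\sigma$, and the two tuples agree on $[L]\setminus\{j\}$. Here β and σ are fixed values.*

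*Suppose $(\tau_j,\tau_j')$ is a $j$-pair for each $j\in[L]$, and put $\theta=P^*(\tau_1,\dots,\tau_L)$. Then for every $j_0$-pair $(\xi,\xi')$ there is $\theta'\in U$ with*
$$\theta'(0)=\sigma,\qquad\theta'(k)=\Phi\big(\theta(k),\xi(k),\xi'(k)\big)\quad(k\in[L]).$$

**Proof:** Define $\Phi_{m-1}(y,x,x')=y$, and for $t\ge m$ define
$$\Phi_t(y,x,x')=P(y,x,x';\ y,\Phi_{t-1},\dots,\Phi_{t-1}),$$
where $\Phi_{t-1}$ is evaluated at $(y,x,x')$. By $(\mathrm P_2)$ and induction, $\Phi_t(y,x,x)=y$. Put $\Phi=\Phi_L$.

For every $J\subseteq[L]$ with $j_0\in J$ and $|J|=t\ge m-1$, we construct $\theta_J\in U$ such that $\theta_J(0)=\sigma$ and $\theta_J(k)=\Phi_t(\theta(k),\xi(k),\xi'(k))$ for $k\in J$. For $k\neq j_0$ the latter value is $\theta(k)$.

Let $t=m-1$. In the tree that computes θ, every node has value β at coordinate 0. Call a node *flexible* if this value can be changed to σ by replacing some leaves $\tau_j$ below it, with $j\notin J$, by $\tau_j'$. Such replacements do not affect the coordinates in $J$.

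A node with at most one inflexible child is flexible:

- If that child is in place 1 or 2, use $(\mathrm P_1)$ with $x=\beta$ and $y=z=\sigma$.
- If it is in place 3, use $(\mathrm P_2)$ with the same values.
- If it is in place $3+i$, use $(\mathrm P_i)$ with $z=\beta$ and $x=y=\sigma$.

An inflexible root would therefore have at least $2^m>|J|$ inflexible leaves. But all leaves outside $J$ are flexible. So the root is flexible, which gives $\theta_J$.

For $t\ge m$, choose distinct $k_2,\dots,k_m\in J\setminus\{j_0\}$ and put
$$\theta_J=P(\theta,\xi,\xi';\ \theta,\theta_{J\setminus\{k_2\}},\dots,\theta_{J\setminus\{k_m\}}).$$
At coordinate 0 this is σ, by $(\mathrm P_1)$. At $j_0$ it is the value defining $\Phi_t$. At any other $k\in J$ it is $\theta(k)$, by $(\mathrm P_i)$ if $k=k_i$ and by $(\mathrm P_2)$ otherwise. Take $\theta'=\theta_{[L]}$. □

We use this lemma twice. The first use produces a witness.

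**Lemma 8.** *For $v\in V$ let $\varphi_v$ be a witness for $[v\mid\emptyset]=0$. Let $w_1,\dots,w_L,a_1,\dots,a_L,b,o$ be distinct elements of $V$. Let $p,p'\in W$, $\sigma\in G_p\cap G_{p'}$ and $\beta\in\Omega$. Suppose that:*

1. *$\varphi_{a_j}(w_k)=\varphi_{w_j}(w_k)$ for $j\ne k$, and $\varphi_b(w_k)=\varphi_o(w_k)$ for all $k$.*
2. *At $(p,p')$, the tuples $\varphi_{w_j},\varphi_{a_j},\varphi_b,\varphi_o$ have the values $(\sigma,\sigma),(\sigma,\beta),(\beta,\sigma),(\beta,\beta)$, respectively.*

*Then $[a_1,\dots,a_L,b,o\mid p,p']=0$.*

**Proof:** Let $U$ be the closure of these $2L+2$ tuples under $P$. Its members satisfy every element of $V$ not named in the lemma.

Apply Lemma 7 with $p'$ as coordinate 0 and $(w_k,p)$ as coordinate $k$. Take $(\tau_j,\tau_j')=(\varphi_{a_j},\varphi_{w_j})$ and $(\xi,\xi')=(\varphi_o,\varphi_b)$. The tuple θ satisfies $p$ and every $w_k$, because each $\varphi_{a_j}$ does. Since ξ and $\xi'$ agree at these positions, $\theta'$ agrees there with θ. It also satisfies $p'$, so it is the required witness. □

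The second use shows that witnesses cannot be too plentiful.

*Definition 4.* An *$M$-pattern* consists of disjoint sets $A_1,\dots,A_M\subseteq V$, each of size $L+1$, and elements $p_Y\in W$ for $Y\subseteq[M]$, such that:

- **(R1)** $[\bigcup_{i\notin Y}A_i\mid p_Y]=1$ for every $Y$.
- **(R2)** $[A_i\cup A_{i'}\mid p_Y,p_{Y'},p_{Y''}]=0$ whenever $i\in Y\setminus Y'$, $i'\in Y'\setminus Y$ and $Y''\supseteq Y\cup Y'$.

**Lemma 9.** *For some $M$ depending only on $q$ and $m$, there is no $M$-pattern.*

**Proof:** Suppose there is one. Order each $A_i$, so that a tuple τ has a *letter* $\tau(A_i)\in\Omega^{L+1}$ there. Call a letter *good for $i$* if it satisfies every element of $A_i$.

For $S,K\subseteq[M]$, let $T(S,K)$ be the set of words
$$\big(\tau(p_S);\ (\tau(A_i))_{i\in K}\big).$$
Here τ ranges over the tuples of $R$ that satisfy all of $V$, except possibly elements of those $A_i$ with $i\in K$ or $i\notin S$. The entry before the semicolon is the *head* of the word.

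Color $(S,K)$ by $T(S,K)$, the set $G_{p_S}$, and the list of sets of good letters for $i\in K$. Take $M$ from Lemma 6 with $h=4Lq^{L+1}+2$. The number of colors is bounded in terms of $q$ and $m$.

For $K\subseteq Z\subseteq I$, the set $T(S(Z),K)$ now depends only on $|K|$. Call it $T_{|K|}$. All sets $G_{p_{S(Z)}}$ equal one set $G$, and all $i\in I$ have the same good letters. Three properties follow from the definitions, the third by (R1).

- (a) Each $T_k$ is closed under $P$.
- (b) Deleting a good letter from a word of $T_k$ gives a word of $T_{k-1}$.
- (c) No word of $T_k$ has its head in $G$ and all of its letters good.

Let $i<i'$ be the two middle elements of $I$, and put
$$S_0=S(I\setminus\{i,i'\}),\quad S_1=S(I\setminus\{i'\}),\quad S_2=S(I\setminus\{i\}),\quad S_3=S(I).$$
By (R2), some $\psi\in R$ satisfies $p_{S_1},p_{S_2},p_{S_3}$ and all of $V\setminus(A_i\cup A_{i'})$. Put $\sigma_e=\psi(p_{S_e})$, $\alpha=\psi(A_i)$ and $\alpha'=\psi(A_{i'})$. Then $\sigma_1,\sigma_2,\sigma_3\in G$.

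By the choice of $h$, the tuple ψ has one good letter λ at $2L$ indices of $I$ before $i$, and one good letter ρ at $2L$ indices after $i'$. Reading ψ with each $S_e$ in turn shows that the sets $T_k$ contain the four words
$$(\sigma_0;\lambda^{2L}\rho^{2L}),\quad(\sigma_1;\lambda^{2L}\alpha\rho^{2L}),\quad(\sigma_2;\lambda^{2L}\alpha'\rho^{2L}),\quad(\sigma_3;\lambda^{2L}\alpha\alpha'\rho^{2L}).$$
Put $x_0=\lambda\rho$, $x_1=\alpha\rho$, $x_2=\lambda\alpha'$ and $x_3=\alpha\alpha'$. By (b), $T_{2L}$ contains
$$\tau_j^e=(\sigma_e;\ \lambda^{2j-2}\,x_e\,\rho^{2L-2j})\qquad(j\in[L],\ 0\le e\le3).$$

Regard the head as coordinate 0 and the $j$th pair of letters as coordinate $j$. Put $\theta=P^*(\tau_1^0,\dots,\tau_L^0)$. All of its letters are good, because the good letters are closed under $P$.

For $e\in\{1,2,3\}$, each $(\tau_j^0,\tau_j^e)$ is a $j$-pair for the values $\sigma_0,\sigma_e$. Let $\theta_j^e$ be the word that Lemma 7 gives for this pair. It has head $\sigma_e$, and agrees with θ in all letters outside the $j$th pair. Consider
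$$\zeta=P(\theta_1^1,\theta_1^3,\theta_1^2;\ \theta_1^1,\theta_1^2,\theta_3^3,\dots,\theta_m^3)\in T_{2L}.$$
Its head is in $G$. We compare each letter of ζ with the corresponding letter $y$ of θ.

- At the first letter the arguments are $(x,x,y;\,x,y,\dots,y)$, with $x=\Phi(y,\lambda,\alpha)$.
- At the second they are $(y,x,x;\,y,x,y,\dots,y)$, with $x=\Phi(y,\rho,\alpha')$.
- At any other letter at most one argument differs from $y$, and it comes after the semicolon.

In each case the result is $y$. So all letters of ζ are good, contradicting (c). □

### 4.3. Two constructions of a pattern

Fix $M$ as in Lemma 9. In each construction we specify $h$ and a coloring with a bounded number of colors. Lemma 6 then determines the size of the configuration to take from Lemma 5, and hence determines $r$ and ε. Pairs whose color is not specified all receive one extra color.

***4.3.1. From an obstruction for the function.***

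**Lemma 10.** *For suitable $r$ and ε depending only on $q$ and $m$, an $(r,\varepsilon)$-obstruction for $f$ yields an $M$-pattern.*

**Proof:** Take the elements of Lemma 5, and identify $k$ with $v_k$. Let $\varphi_{v_k}$ be a witness for (S4). Color $(S,\{v\})$ by $\varphi_v(u_S)$, and color $(S,\{v<v'\})$ by $(\varphi_v(v'),\varphi_{v'}(v))$. Apply Lemma 6 with $h=M(2L+2)$.

For distinct $v,v'\in I$, the value $\varphi_v(v')$ then depends only on their order. There are also values σ and β such that $\varphi_v(u_{S(Z)})$ is σ for $v\in Z$ and β for $v\in I\setminus Z$. By the choice of $\varphi_v$, we have $\sigma\in G_{u_{S(Z)}}$ whenever $Z\ne\emptyset$.

Name the elements of $I$, in increasing order, in $M$ runs of the form
$$w_{i1},a_{i1},\ \dots,\ w_{iL},a_{iL},\ b_i,o_i .$$
Put $A_i=\{a_{i1},\dots,a_{iL},b_i\}$. Let $Z_Y$ consist of all the $w_{ij}$ together with $\bigcup_{i\in Y}A_i$, and put $p_Y=u_{S(Z_Y)}$. Then (R1) follows from (S3).

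Take $i,i',Y,Y',Y''$ as in (R2), and put $A=A_i\cup A_{i'}$. Lemma 8 applies to the elements $w_{ij},a_{ij}$ $(j\in[L])$, $b_{i'}$, $o_{i'}$ and to $p_Y,p_{Y'}$. Its first condition holds because $w_{ij},a_{ij}$ are consecutive in $I$, as are $b_{i'},o_{i'}$. Its second holds by the definition of $Z_Y$. By monotonicity,
$$[A\cup\{o_{i'}\}\mid p_Y,p_{Y'}]=0 .$$
The set $S(Z_Y)\cup S(Z_{Y'})$ contains $A$ but not $o_{i'}$. So (S1) forces $[A\mid p_Y,p_{Y'}]=0$. The set $S(Z_{Y''})$ strictly contains both $S(Z_Y)$ and $S(Z_{Y'})$, so (S2) gives (R2). □

***4.3.2. From an obstruction for the dual.*** Let $X$ be the complement of the base set of an obstruction for $f^d$, and exchange the names $V$ and $W$. In terms of $f$, Lemma 5 gives distinct $u_k\in W$ and distinct $v_S\in V$ with the following properties.

- **(S1′)** Let $\mathcal S\ne\emptyset$ and $T\subseteq\bigcup\mathcal S$. If $[v(\mathcal S)\mid u(T)]=0$, the value remains 0 when all $u_k$ with $k\notin\bigcup\mathcal S$ are added.
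- **(S2′)** Let $T\ne\emptyset$. If $[v(\mathcal S)\mid u(T)]=1$, the value remains 1 when we add all $v_S$ such that $S$ contains $T$ and strictly contains every member of $\mathcal S$.
- **(S3′)** $[v_S\mid\{u_k:k\notin S\}]=0$.
- **(S4′)** $[\{v_S:k\in S\}\mid u_k]=1$.

**Lemma 11.** *For suitable $r$ and ε depending only on $q$ and $m$, an $(r,\varepsilon)$-obstruction for $f^d$ yields an $M$-pattern for $f$.*

**Proof:** Put $\Lambda=q^{M^2L}+1$. Choose $M_1$ so that every coloring of the pairs of $[M_1]$ with $q^2$ colors has a monochromatic set of size $ML(\Lambda+1)$.

Identify $k$ with $u_k$. Let $\varphi_{v_S}$ be a witness for (S3′), and color $(S,\{u\})$ by $\varphi_{v_S}(u)$. Apply Lemma 6 with $h=2^{M_1+M}\Lambda$. Label the elements of $I$ by the triples $(E,Y,t)$ with $E\subseteq[M_1]$, $Y\subseteq[M]$ and $t\in[\Lambda]$.

Call $Z$ the *support* of $v_{S(Z)}$. Different supports give different elements of $V$. There are values β and σ such that, for $u\in I$, the value $\varphi_v(u)$ is β if $u$ is in the support of $v$, and σ otherwise. Taking the empty support shows that $\sigma\in G_u$ for all $u\in I$.

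For $k\in[M_1]$, let $z_k$ be the element with support $\{(E,Y,t):k\in E\}$. Select $ML(\Lambda+1)$ of these so that, for $k\ne l$, the value $\varphi_{z_k}(z_l)$ depends only on whether $k<l$. Divide them into consecutive runs
$$w_{ij},a_{ij}^1,\dots,a_{ij}^\Lambda\qquad(i\in[M],\ j\in[L]).$$
Let $p_Y^t$ be the triple $(E,Y,t)$ in which $E$ is the set of indices of the elements $a_{ij}^t$ with $i\notin Y$. Thus $p_Y^t$ is in the support of no $w_{ij}$. It is in the support of $a_{ij}^s$ exactly when $s=t$ and $i\notin Y$.

Let $b_i^t$ be the element with support
$$I\setminus\Big(\{p_Y^t:i\in Y\}\cup\{p_Y^s:s>t,\ Y\subseteq[M]\}\Big).$$
These supports differ from one another. They also differ from those of the $z_k$, since they contain $(\emptyset,\emptyset,1)$.

By the choice of Λ, there are $t<t'$ with
$$\varphi_{b_{i'}^t}(w_{ij})=\varphi_{b_{i'}^{t'}}(w_{ij})\quad\text{for all }i,i',j .$$
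Put $A_i=\{a_{i1}^t,\dots,a_{iL}^t,b_i^t\}$ and $p_Y=p_Y^t$. If $i\notin Y$, then $p_Y$ is in the support of every element of $A_i$. So (S4′) gives (R1).

Take $i,i',Y,Y',Y''$ as in (R2). Put $A=A_i\cup A_{i'}$ and $o=b_{i'}^{t'}$. Lemma 8 applies to the elements $w_{ij},a_{ij}^t$ $(j\in[L])$, $b_{i'}^t$, $o$ and to $p_Y,p_{Y'}$. Its first condition holds by the choice of the runs and of $t,t'$. Its second can be read from the supports. Hence
$$[A\cup\{o\}\mid p_Y,p_{Y'}]=0 .$$

The support of $o$ omits only elements of the form $p^s_{Y_0}$ with $s\ge t'$, and the supports of the members of $A$ omit these too. It contains $p_{[M]}^t$, which they omit. So it strictly contains each of them, and it contains $p_Y$ and $p_{Y'}$. Now (S2′) forces $[A\mid p_Y,p_{Y'}]=0$.

Each of $p_Y,p_{Y'}$ is in the support of some member of $A$, while $p_{Y''}$ is in the support of none. Since $S(Z)\cap I=Z$, property (S1′) gives (R2). □

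**Proof of Theorem 4:** Take the larger $r$ and the smaller ε from Lemmas 10 and 11. By Lemma 9, neither $f$ nor $f^d$ has an $(r,\varepsilon)$-obstruction. Apply Theorem 3 and Observation 1. □

**Corollary 12.** *Fix $k$ and a finite field. The following functions, and their duals, can be identified in incremental polynomial time:*

1. *functions computed by monotone span programs over that field with at most $k$ vectors per variable;*
2. *functions computed by monotone two-terminal directed networks with at most $k$ edges per variable, which include read-$k$ monotone formulas;*
3. *functions whose minterms have size at most $k$.*

**Proof:** A span program accepts $X$ if the vectors labeled by $X$ span a target vector. It rejects $X$ iff some linear functional is 1 on the target and 0 on those vectors. Let $R$ record, for each functional that is 1 on the target, its values on the vectors of each variable, padded with zeros to length $k$. Take $G_i=\{0\}$ and the operation $x-y+z$.

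A network rejects $X$ iff its nodes can be labeled 0 or 1, with source 1 and sink 0, so that no present edge goes from 1 to 0. Let coordinate $i$ record the labels at the ends of the edges of variable $i$. All the sets involved are closed under majority.

For the third class assume $k\ge2$. Let $R$ be the set of false points and $G_i=\{1\}$. These are closed under the near-unanimity operation "at least $k$ out of $k+1$."

Finally, a membership oracle for $f^d$ simulates one for $f$. □

The second class contains the read-$k$ CNFs of Domingo, Mishra, and Pitt (1999). The dual of the third is the class of Eiter and Gottlob (1995).

## 5. The subquery problem

We use four published facts.

- **(F1)** If Γ has a parallelogram polymorphism, one can decide in polynomial time whether a set of atoms succeeds in Γ (Idziak et al., 2010).
- **(F2)** A nonempty relation closed under all polymorphisms of a database is definable from its relations and equality by conjunction and existential quantification (Geiger, 1968).
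- **(F3)** If the algebra of polymorphisms of a database generates a congruence modular variety, then the database has few subpowers (Barto, 2018).
- **(F4)** A variety is congruence modular if it has idempotent terms satisfying a set of identities whose derivative implies $x=y$ (Dent, Kearnes, & Szendrei, 2012, Theorem 3.2).

The *derivative* in (F4) is formed as follows. Whenever the identities imply $e(\mathbf w)=x$ for an operation symbol $e$ and a tuple of variables with $w_i\ne x$, add the assertion that $e$ does not depend on place $i$.

**Theorem 13.** *Let Γ be a finite database.*

1. *If the core of Γ has a parallelogram polymorphism, then for every fixed $k$, read-$k$ subquery enumeration over Γ is solvable in incremental polynomial time.*
2. *Otherwise there is a $k$ such that every monotone DNF can be translated in polynomial time into a read-$k$ query over Γ computing the same function. For this $k$, read-$k$ subquery enumeration has no output polynomial algorithm unless ETH fails.*

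**Proof:** We may assume that Γ is a core. Let Ω be its domain.

(1) Let $a$ be the largest arity in Γ. List the unknowns of each $Q_i$, padding the list to length $ka$. Let $R\subseteq(\Omega^{ka})^n$ record the values of these lists under the solutions of $Q_0$. Let $G_i$ be the set of values of the $i$th list that satisfy $Q_i$. All these sets are closed under the polymorphism, so they form a $(|\Omega|^{ka},m)$-representation of $f_Q$. Run the algorithm of Theorem 4 and answer its queries by (F1). The minterms are the minimal failing sets, and the complements of the maxterms are the maximal succeeding sets.

(2) The construction is related to those of Bova, Chen, and Valeriote (2013), who also derive hardness from a failure of modularity.

Let $\Gamma'$ be Γ with all one-element unary relations added. Its polymorphisms are idempotent, and none is a parallelogram operation. By (F3), they do not generate a congruence modular variety.

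View binary operations on Ω as tuples of length $|\Omega|^2$, and let $\mathbf x,\mathbf y$ be the two projections. Let $H$ be the closure, under the polymorphisms of $\Gamma'$, of the six triples
$$(\mathbf x,\mathbf x,\mathbf x),\ (\mathbf x,\mathbf y,\mathbf y),\ (\mathbf y,\mathbf x,\mathbf x),\ (\mathbf y,\mathbf y,\mathbf y),\ (\mathbf y,\mathbf x,\mathbf y),\ (\mathbf y,\mathbf y,\mathbf x).$$

We claim that there is no sequence $\mathbf x=g_0,g_1,\dots,g_t=\mathbf y$ with every $(\mathbf x,g_{j-1},g_j)\in H$. Such a sequence would give polymorphisms $e_j$ with
$$e_j(x,x,y,y,y,y)=x,$$
$$e_j(x,y,x,y,x,y)=g_{j-1}(x,y),\qquad e_j(x,y,x,y,y,x)=g_j(x,y).$$
In the derivative, $e_j$ does not depend on its last four places. The derivative therefore implies $g_{j-1}=g_j$ for all $j$, and hence $x=y$. This contradicts (F4), and the claim follows.

Given a monotone DNF, introduce a tuple of unknowns $\mathbf z_i$ for each variable $i$. Let $Q_i$ assert $\mathbf z_i=\mathbf x$. For each term $\{i_1,\dots,i_t\}$, introduce fresh tuples $\mathbf g_0,\dots,\mathbf g_t$ and put in $Q_0$ the conditions
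$$\mathbf g_0=\mathbf x,\qquad\mathbf g_t=\mathbf y,\qquad(\mathbf z_{i_j},\mathbf g_{j-1},\mathbf g_j)\in H\quad(j\in[t]).$$
If $X$ contains a term, the subquery fails by the claim. Otherwise set $\mathbf z_i=\mathbf x$ for $i\in X$ and $\mathbf z_i=\mathbf y$ for $i\notin X$. In each term, let $\mathbf g_j$ change from $\mathbf x$ to $\mathbf y$ at the first variable outside $X$. This satisfies all the conditions, so the query computes the given function.

It remains to write the query over Γ. By (F2), replace each use of $H$ by a definition of constant size over $\Gamma'$. Remove its equalities by identifying unknowns.

To remove the one-element relations, add a mandatory copy of Γ, with an unknown $c_a$ for each $a\in\Omega$ and an atom for each tuple of each relation. Replace every condition $z=a$ by the atoms of this copy that mention $c_a$, with $z$ written in place of $c_a$. Old solutions extend to new ones by setting $c_a=a$.

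Conversely, in a new solution the values of the $c_a$ define an endomorphism of Γ, hence an automorphism. After applying its inverse we have $c_a=a$ for all $a$. The replacement atoms then say that the map sending $a$ to the value of $z$, and fixing everything else, is an endomorphism. It must be a bijection, so $z=a$.

Each optional group now has at most $k=|\Omega|^2\|\Gamma\|$ atoms, where $\|\Gamma\|$ counts the tuples in the relations of Γ. The minimal failing sets are among the input terms. So an output polynomial algorithm for this case of subquery enumeration would dualize every monotone DNF in output polynomial time. Under ETH this is impossible (Kobayashi, Kurita, & Wasa, 2026). □

## Appendix

**Proof of Lemma 6:** Put $t^*=(h+1)\kappa^{2^{h+1}}$. We use sizes $1=d_0<d_1<\dots<d_{t^*}$, specified below, that depend only on $h$ and κ.

By Ramsey's theorem, if $M$ is large enough there is a subset of $[M]$ of size $2^hd_{t^*}+h$ on which the color of $(S,K)$, for $|S|\le d_{t^*}$, depends only on the order type of the pair. This defines a color for such pairs of sets of rationals. We carry out the construction in the rationals with at most $2^hd_{t^*}+h$ points, and then embed it in that subset, preserving order.

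Fix $t$. For positions $g_1<\dots<g_l$ in $[d_t]$ with $l\le h$, and a word $e\in\{0,1\}^l$, let $\chi_t(g,e)$ be the color of the following pair $(S,K)$. The set $S$ has size $d_t$. If $e_j=1$, the $j$th element of $K$ is the $g_j$th element of $S$. If $e_j=0$, it lies after that element and before any later element of $S$.

Put $\Delta_t=2^hd_{t-1}+1$, and consider the multiples of $\Delta_t$ in $[d_t-\Delta_t]$. Choose $d_t$ so large that, for any coloring, Ramsey's theorem gives a set $\Pi_t$ of $h$ such positions on which $\chi_t(g,e)$ depends only on $e$. There are fewer than $2^{h+1}$ words $e$. So some $h+1$ indices $t_0<\dots<t_h$ give the same function of $e$.

Let $I=\{1,\dots,h\}$. By induction on $|Z|$, we build $S(Z)$ with size $d_t$, where $t=t_{|Z|}$. Let $E$ be the union of the sets $S(Z')$ with $Z'\subsetneq Z$. Then $|E|<\Delta_t$ and $E\cap I\subseteq Z$.

Give each $i\in I$ an *anchor*. If $i\in Z$, the anchor is $i$. Otherwise it is a point $i^-\in(i-1,i)$ such that $[i^-,i]$ avoids $E$.

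Start with $E$ and the anchors. Add nonintegral points, outside all the intervals $[i^-,i]$, until the set has size $d_t$ and the anchors occupy exactly the positions $\Pi_t$. This is possible because at least $\Delta_t-1\ge|E|$ positions are available before the first anchor, between consecutive anchors, and after the last. The resulting set is $S(Z)$.

The first property of the lemma holds by construction. For $K\subseteq I$, the color of $(S(Z),K)$ is $\chi_t(g,e)$, where $g$ lists positions in $\Pi_t$ and $e$ records which elements of $K$ lie in $Z$. It therefore depends only on $e$. □
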